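# How large must a filter be? A min–max theorem for convex constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many points a method for convex constrained optimization must return so that one of them has a prescribed accuracy. The functions belong to a known Hölder class, ranging from nonsmooth to smooth. The method has a budget of about $T$ rounds of oracle calls, and its guarantees must be independent of the dimension. It knows neither the optimal value, nor the distance bound $R\in[1,\rho]$, nor the multiplier bound $\lambda$. For any prescribed dependence of the errors on $R$ and $\lambda$, and for $T$ above an explicit threshold, the answer is the length of a longest chain of conflicting requirements, up to absolute constant factors in the errors. The lower bound holds under the Slater condition. It is attained by a bundle method with a compressed filter, which uses parallel oracle calls, or logarithmic factors more sequential ones. In the nonsmooth case, no filter of bounded size attains the error $C(\lambda)R/\sqrt T$ for all $R$ and $\lambda$, whatever the function $C$. The error $O(\lambda R/\sqrt T)$ takes on the order of $\sqrt{\log\rho}$ points, and its smooth counterpart takes on the order of $\log\log\rho$.

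**Keywords** Constrained optimization · Nonsmooth convex optimization · Bundle methods · Filter methods · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

This paper is about the convex program

$$\begin{array}{l}\text{minimize}\quad f(x)\\ \text{subject to}\quad c(x)\le 0,\end{array}\tag{1}$$

with $f,c:\mathbb R^n\to\mathbb R$ convex and not necessarily differentiable. The functions are known only through an oracle, which returns their values and one subgradient of each. We write $f^*$ for the optimal value and place the starting point at the origin.

A method for (1) has to compare points that differ both in objective value and in constraint violation. A merit function reduces the two numbers to one. A *filter*, introduced by Fletcher and Leyffer [5], leaves the comparison open and keeps a list of nondominated pairs. Karas, Ribeiro, Sagastizábal and Solodov [8] combined this idea with proximal bundle methods. They stress that their bundle can be compressed to two elements, but give no bound for the filter. One of their benchmarks is the minimization of the "ideal" improvement function

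$$h^*(x):=\max\{f(x)-f^*,\,c(x)\},$$

which is unavailable in practice because $f^*$ is unknown. The method of [16], in turn, uses neither a penalty function nor a filter. Does a list of points ever achieve something that one well-chosen point cannot? If so, how far can the list be compressed? We answer both questions in the following model.

Fix $\nu\in[0,1]$ and $G\ge1$, and put $p:=1+\nu$. We assume throughout that the subgradients of $f$ at the origin have norm at most $G$, and that $\varphi=f$ and $\varphi=c$ satisfy

$$\varphi(y)\le\varphi(x)+\langle g,y-x\rangle+2\|y-x\|^p\quad\text{for all }x,y\text{ and }g\in\partial\varphi(x).\tag{2}$$

Up to scaling, $\nu=0$ covers Lipschitz functions and $\nu=1$ covers functions with Lipschitz gradients. For $R\ge1$ and $\lambda\in[1,\infty]$, let $\mathcal P(R,\lambda)$ consist of all such problems, in any dimension, that have a solution of norm at most $R$ and, if $\lambda<\infty$, satisfy

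$$f(x)+\lambda\max\{c(x),0\}\ge f^*\quad\text{for all }x.\tag{3}$$

Condition (3) holds when there is a Lagrange multiplier not exceeding $\lambda$.

A *$K$-point method with budget $T$* calls the oracle in $T+1$ rounds and returns at most $K$ points. The calls within a round are simultaneous and may depend on all earlier answers. Their number may be large, but must be bounded independently of $n$. Ordinary sequential methods make one call per round. Computation and memory are unrestricted.

Dominated points can be deleted from the output without loss, so we regard the output as a filter. A method that reports its last iterate, an average, or the best point for some merit function is a one-point method. So is a filter method that discards the points behind its stored pairs.

We measure errors in units of

$$e(R):=\gamma R^p,\qquad\gamma:=T^{-(1+3\nu)/2}.$$

If $f^*$ is known, a one-point method reaches $h^*=O(e(R))$ without knowing $R$ or $\lambda$ [3, Theorem 2.1]. This order is optimal in high dimension, even with parallel calls [4,13].

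**Definition 1** Fix $\rho>1$. A *requirement* is a quadruple $q=(R,\lambda,a,b)$ with $R\in[1,\rho]$, $\lambda\in[1,\infty]$, $a\in[1,\infty)$ and $b\in[2,\infty)$. A method *meets $q$ with factor $C$* if, on every problem in $\mathcal P(R,\lambda)$, one of the points $x$ it returns satisfies

$$f(x)-f^*\le C\,a\,e(R),\qquad c(x)\le C\,b\,e(R).\tag{4}$$

Requirements $q_1,\dots,q_k$ form a *chain* if

$$R_j^p>b_iR_i^p\quad\text{and}\quad\lambda_iR_i^\nu>a_jR_j^\nu\qquad\text{for all }i<j.\tag{5}$$

For a nonempty set $Q$ of requirements, $\kappa(Q)$ is the largest length of a chain in $Q$.

An error bound expressed in terms of $R$ and $\lambda$ is simply a set of requirements. Our main result, Theorem 1, identifies $\kappa(Q)$ as the size of the smallest adequate filter. There is a method that returns at most $\kappa(Q)$ points and meets all of $Q$ with one absolute factor. Once $T$ exceeds an explicit threshold, no deterministic method with fewer points meets all of $Q$ with a second, smaller absolute factor. A corresponding lower bound holds for randomized methods.

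The number $\kappa(Q)$ is easy to evaluate. For $T\ge\max\{2,\rho^2\}$ and $K<\log_2\rho^p$, the best $K$-point method loses a factor of order $\rho^{p/K}$ against the ideal error $e(R)$. Thus every rule that selects one point loses a power of $\rho$, while logarithmically many points reduce the loss to a constant. If the error may grow like a power of $\lambda$, four different filter sizes occur, and the nonsmooth case differs from all the others (Table 1).

Among earlier methods for unknown $f^*$, those of [3,10,17] work on a given bounded domain, and that of [11] assumes an error bound. The method of [12] needs no tuning and has an $O(1/\sqrt T)$ rate with a problem-dependent constant. Without constraints, several runs can be compared by their objective values, so an unknown $R$ costs at most a logarithmic factor. Carmon and Hinder [1] give sharper bounds, and in [2] they prove lower bounds on this "price of adaptivity" for stochastic oracles. Our oracle is exact.

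The closest negative result we know is that of Zhang, Chen, Xu and Zhang [17]. They show that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem within a given budget. A hidden optimal value is also our mechanism. However, our problems have Slater points, and we ask only for the one-sided accuracy (4), which [17] shows to be attainable on bounded domains. We know of no earlier lower bound on the size of a filter.

Section 2 describes the method, Sect. 3 proves the main theorem, and Sect. 4 computes filter sizes for specific guarantees. Norms are Euclidean, and $t^+:=\max\{t,0\}$.

## 2 Description of the algorithm

The method first computes one candidate for each dyadic guess of $R$. It then discards requirements whose hypotheses are contradicted by the values found, and keeps just enough candidates to serve the others. The first stage uses known tools. The second compresses the filter.

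### 2.1 The bundle technique

A *run* is specified by a radius $r$ and two levels $\tau$ and $u$. It works with the improvement function $h(x):=\max\{f(x)-\tau,\,c(x)-u\}$. Starting from $x^0=z^0=0$, for $\ell=1,\dots,T$ and $\alpha_\ell:=2/(\ell+1)$, it computes

$$\begin{aligned}
y^\ell&=(1-\alpha_\ell)x^{\ell-1}+\alpha_\ell z^{\ell-1},\\
z^\ell&=\operatorname*{argmin}_{\|z\|\le r}\left\{\|z-z^{\ell-1}\|\ \middle|\ \begin{array}{l}f(y^\ell)+\langle g_f^\ell,z-y^\ell\rangle\le\tau\\ c(y^\ell)+\langle g_c^\ell,z-y^\ell\rangle\le u\end{array}\right\},\\
x^\ell&=(1-\alpha_\ell)x^{\ell-1}+\alpha_\ell z^\ell .
\end{aligned}\tag{6}$$

Here $g_f^\ell$ and $g_c^\ell$ are the subgradients returned at $y^\ell$, so the bundle has two cuts. A run is abandoned if a subproblem is infeasible.

This is the accelerated Polyak minorant method of [3], a relative of the level methods of [9,10], with trial levels in place of $f^*$ and $0$. The next estimate is essentially [3, Theorem 2.1]. We include its short proof.

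**Lemma 1** *If some $z$ satisfies $\|z\|\le r$ and $h(z)\le0$, then the run is completed and $h(x^T)\le8e(r)$.*

*Proof* The point $z$ is feasible for every subproblem. With $\Delta_\ell:=\|z^\ell-z^{\ell-1}\|$, the projection inequality gives $\Delta_\ell^2\le\|z^{\ell-1}-z\|^2-\|z^\ell-z\|^2$. Hence $\sum_\ell\Delta_\ell^2\le r^2$, and Hölder's inequality gives $\sum_\ell\Delta_\ell^p\le T^{(1-\nu)/2}r^p$.

Since $\|x^\ell-y^\ell\|=\alpha_\ell\Delta_\ell$, convexity and (2), applied at $y^\ell$ to both functions, yield

$$h(x^\ell)\le(1-\alpha_\ell)h(x^{\ell-1})+2\alpha_\ell^p\Delta_\ell^p.$$

Multiply by $\ell(\ell+1)/2=\ell/\alpha_\ell$ and sum over $\ell$. As $\ell\alpha_\ell^\nu\le2T^{1-\nu}$, we obtain $\frac12T(T+1)h(x^T)\le4T^{3(1-\nu)/2}r^p$. □

**Generating the candidates.** Let $J:=\lceil\log_2\rho\rceil$. For $j=0,\dots,J+1$, put $r_j:=2^j$ and $e_j:=e(r_j)$, so that $2e_j\le e_{j+1}\le4e_j$. The runs *of scale $j$* have $r=r_j$ and $u=8e_j$. There is one for each integer multiple $\tau$ of $e_j$ in the interval

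$$[\,f(0)-Gr_j,\ f(0)+Gr_j+2r_j^p+e_j\,].\tag{7}$$

Each scale has at most $6GT^2$ runs.

Among the final points $x$ of completed runs of scale at most $j$ that satisfy $c(x)\le16e_j$, let $\hat x_j$ have the least objective value. Put $f_j:=f(\hat x_j)$, or $f_j:=+\infty$ if there is no such point. Then $f_{j+1}\le f_j$, and $\|\hat x_j\|\le r_j$ whenever $\hat x_j$ is defined.

**Lemma 2** *If $\|z\|\le r_j$ and $c(z)\le8e_j$, then $f_j\le f(z)+9e_j$.*

*Proof* By convexity and (2), some level of scale $j$ satisfies $f(z)\le\tau<f(z)+e_j$. Apply Lemma 1 to that run. □

### 2.2 Filter strategy

A candidate computed with too small a radius may still have a good objective value, and the next candidate can certify this. For $0\le j\le J$, define

$$\sigma_j:=\frac{f_j-f_{j+1}+9e_{j+1}}{r_j},$$

with $\sigma_j:=+\infty$ if $f_j=+\infty$.

**Lemma 3** *Let the problem belong to $\mathcal P(R,\lambda)$ with $R\le\rho$, and let $i$ be the least index with $r_i\ge R$. Then:*

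(i) *$f_i-f^*\le36e(R)$, and $f_j-f^*\le\sigma_jR$ for every $j<i$;*

(ii) *$\sigma_i$ is finite and $\sigma_i\le218\,\lambda\gamma R^\nu$.*

*Proof* Let $x^*$ be a solution with $\|x^*\|\le R$. Note that $r_i\le2R$.

(i) Lemma 2 gives $f_i\le f^*+9e_i\le f^*+36e(R)$. Now let $j<i$ and $f_j<\infty$, and put $z:=\hat x_j+(r_j/R)(x^*-\hat x_j)$. Since $r_j<R$, we have $\|z\|\le r_{j+1}$ and $c(z)\le16e_j\le8e_{j+1}$. By Lemma 2 and convexity,

$$f_{j+1}\le f_j-\frac{r_j}{R}(f_j-f^*)+9e_{j+1},$$

which is the claim.

(ii) Finiteness follows from (i). If $\lambda<\infty$, then (3) gives $f_{i+1}\ge f^*-16\lambda e_{i+1}$. Therefore

$$\sigma_i\le(9+64\lambda+36)\,e_i/r_i\le109\,\lambda\gamma r_i^\nu\le218\,\lambda\gamma R^\nu.\qquad\square$$

To a requirement $q=(R,\lambda,a,b)$ we attach three indices:

- $i(q)$ is the least $j$ with $r_j\ge R$;
- $i^-(q)$ is the least $j<i(q)$ with $\sigma_j\le218\,a\gamma R^\nu$, or $i(q)$ if there is none;
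- $i^+(q)$ is the least $j\le J$ with $r_j^p\ge bR^p$, or $J$ if there is none.

The integer interval $I(q):=[i^-(q),i^+(q)]$ contains $i(q)$. We call $q$ *plausible* if $\sigma_{i(q)}$ is finite and at most $218\,\lambda\gamma R^\nu$. The compressed filter will contain a candidate from the interval of every plausible requirement.

### 2.3 Statement of the algorithm

**Algorithm 1** Bundle method with a compressed filter

**Step 0.** `Initialization.` The input is $\rho$, $T$ and a set $Q$ of requirements. Call the oracle at the origin.

**Step 1.** `Bundle runs.` Perform all runs of scales $0,\dots,J+1$ simultaneously. Call the oracle at their final points.

**Step 2.** `Plausibility test.` Compute the $\hat x_j$ and $\sigma_j$. Let $\mathcal I$ be the finite set of intervals $I(q)$ with $q\in Q$ plausible. Set $F:=\emptyset$.

**Step 3.** `Filter compression.` While $\mathcal I\ne\emptyset$, select an interval of $\mathcal I$ with the smallest right endpoint $j$, add $\hat x_j$ to $F$, and delete from $\mathcal I$ all intervals containing $j$.

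**Step 4.** `Output.` Remove dominated points from $F$ and return it.

Since $y^1=0$ in every run, the algorithm uses $T+1$ rounds.

## 3 Complexity analysis

We begin with the upper bound.

**Proposition 1** *Algorithm 1 meets every $q\in Q$ with factor $218$ and returns at most $\kappa(Q)$ points. The same conclusions can be obtained with $O(T\log(2\rho)\log(2GT))$ sequential oracle calls.*

*Proof* Let $q=(R,\lambda,a,b)\in Q$, and let the problem belong to $\mathcal P(R,\lambda)$. By Lemma 3(ii), $q$ is plausible, so Step 3 adds some $\hat x_j$ with $j\in I(q)$. By Lemma 3(i),

$$f_j-f^*\le f_{i^-(q)}-f^*\le218\,a\,e(R).$$

Since $j\le i^+(q)$, we have $r_j^p\le4bR^p$, and so $c(\hat x_j)\le64\,b\,e(R)$. Any point that dominates $\hat x_j$ satisfies the same bounds.

Each interval selected in Step 3 lies strictly to the right of those selected before it. Let $I(q)$ and $I(q')$ be two of them, with $q,q'$ plausible and $i^+(q)<i^-(q')$. Then $i^+(q)<i(q')\le J$, which gives

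$$bR^p\le r_{i^+(q)}^p<(R')^p.$$

Also $i(q)<i^-(q')$, so

$$218\,a'\gamma(R')^\nu<\sigma_{i(q)}\le218\,\lambda\gamma R^\nu.$$

These are the inequalities (5). The selected intervals therefore come from a chain, and $|F|\le\kappa(Q)$.

For the sequential version, call a run of scale $j$ successful if it is completed with $h(x^T)\le8e_j$. Try the highest level in (7). If it is successful, use bisection to find a successful level $\tau$ that either is the lowest or has an unsuccessful predecessor. If $z$ is as in Lemma 2, every level not below $f(z)$ is successful. Thus $\tau$ is found and $\tau<f(z)+e_j$. Lemma 2 remains valid with $O(\log(2GT))$ runs per scale, and the rest of the argument is unchanged. □

For the lower bound, fix a chain $q_1,\dots,q_k$ and suppose that

$$T\ge2,\qquad T^{(1+3\nu)/2}\ge\rho^{2\nu}\max_ja_j.\tag{8}$$

We shall build $k$ problems, one for each requirement, that a method cannot tell apart. They share an objective function, which decreases along the first coordinate. Each constraint stops this descent at a different place, and that place is concealed behind a feasibility problem too hard for the budget.

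The feasibility problem is of Nemirovski's type [13]. We use offsets that grow with the norm, as in [6], and smoothing by infimal convolution, as in [4,7].

**The common part of the constraints.** Put

$$M:=T+2,\quad\beta:=\frac1{2\sqrt M},\quad\delta:=\frac{\beta}{2M},\quad\theta:=\frac1{32M},\quad\Gamma:=\frac{\theta^\nu}{p}\Big(\frac\beta3\Big)^p.$$

Then $\Gamma=M^{-(1+3\nu)/2}/(32^\nu6^pp)$. Since $T\le M\le2T$,

$$10^{-4}\gamma\le\Gamma\le32^{-\nu}\gamma.\tag{9}$$

Write $x=(t,w)\in\mathbb R\times\mathbb R^{n-1}$ and $[x]:=\|x\|+\frac12$. Given orthonormal vectors $v_1,\dots,v_M\in\mathbb R^{n-1}$, define, for $1\le i,m\le M$,

$$N_i(x):=\tfrac12\big(\beta t-\langle v_i,w\rangle+(M+1-i)\delta[x]\big),\qquad\psi_m(x):=\frac{\theta^\nu}{p}\Big(\max_{i\le m}N_i(x)^+\Big)^p.$$

Each $N_i$ is convex and $1$-Lipschitz, and each $\psi_m$ is convex. For $t\ge0$ let $w(t):=\beta(2t+1)\sum_iv_i$. Then $\|w(t)\|=t+\frac12$ and $N_i(t,w(t))\le-\beta/4$. In particular,

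$$\psi_M(t,w(t))=0.\tag{10}$$

**The $k$ problems.** Put

$$\xi_j:=R_j/8,\qquad\mu_j:=\Gamma\xi_j^\nu,\qquad\eta:=\Gamma\xi_1^p/4,\qquad A_j:=\max_{l\ge j}a_l\mu_l,\qquad A_{k+1}:=0.$$

By (5), the $\xi_j$ are increasing and $A_{j+1}\le\lambda_j\mu_j$.

Let $\chi$ equal $1$ on $(-\infty,\frac34]$, equal $0$ on $[1,\infty)$, and be affine in between. The objective is $f(t,w):=\phi(t)$, where

$$\phi(0)=0,\qquad\phi'(t)=-\sum_{j=1}^k(A_j-A_{j+1})\,\chi(t/\xi_j).$$

The function $\phi$ is convex and nonincreasing, and

$$\phi'(t)\le-A_j\ \text{ for }t\le\tfrac34\xi_j,\qquad\phi'(t)\ge-A_{j+1}\ \text{ for }t\ge\xi_j.\tag{11}$$

For a finite convex function $\psi\ge0$, let $E\psi(x):=\min_y\{\psi(y)+\|x-y\|^p/p\}$. *Problem $j$* has the objective $f$ and the constraint function

$$c_j:=E\Psi_j-\eta,\qquad\Psi_j(t,w):=\max\{\psi_M(t,w),\ \mu_j(t-\xi_j)\}.$$

**Proposition 2** *Problem $j$ belongs to $\mathcal P(R_j,\lambda_j)$ and satisfies the Slater condition. Its optimal value is $\phi(t_j)$ for some $t_j\ge\xi_j$.*

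*Proof* By (8) and (9), $A_1\le32^{-\nu}$. Since every $\xi_l\ge\frac18$, it follows that $|\phi'|\le1$ and

$$|\phi'(t)-\phi'(t')|\le A_1\min\{1,32|t-t'|\}\le|t-t'|^\nu\quad(t\ne t').$$

So $f$ satisfies the standing assumptions.

The function $c_j$ is convex. If $\nu=0$, it is $1$-Lipschitz and hence satisfies (2). If $\nu>0$, the gradient of $\|\cdot\|^p/p$ is $\nu$-Hölder with constant $2^{1-\nu}$ (see [15]). Let $y$ attain the minimum in $E\Psi_j(x)$, and let $g$ be that gradient at $x-y$. Using the same $y$ at any other point $x'$ gives

$$c_j(x')\le c_j(x)+\langle g,x'-x\rangle+2\|x'-x\|^p.$$

This forces $\partial c_j(x)=\{g\}$ and proves (2).

Next put $d:=\mu_j^{1/\nu}$ if $\nu>0$, and $d:=0$ if $\nu=0$. For every real $z$,

$$|z|^p/p\ge\mu_jz-\nu\mu_jd/p,\quad\text{with equality at }z=d.\tag{12}$$

This is Young's inequality for $\nu>0$, and it follows from $\mu_j\le1$ for $\nu=0$. When $\nu>0$, (8) and (9) give $\Gamma^{1/\nu}\le1/(32\rho^2)$, so $\mu_jd=\Gamma^{1+1/\nu}\xi_j^p\le\eta$. In both cases, therefore, $d\le\eta/\mu_j\le\xi_j/4$. Define

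$$t_j:=\xi_j+\nu d/p+\eta/\mu_j,$$

so that $\xi_j\le t_j-d\le t_j\le2\xi_j$.

Bounding $\Psi_j$ below by its affine piece and using (12), we obtain

$$c_j(t,w)\ge\mu_j(t-t_j)\quad\text{for all }(t,w).\tag{13}$$

Let $\bar x:=(t_j,w(t_j-d))$. Taking $y=(t_j-d,w(t_j-d))$ in the definition of $E$ and using (10) gives

$$c_j(\bar x)\le\mu_j(t_j-d-\xi_j)+d^p/p-\eta=0.$$

By (13), every feasible point has $t\le t_j$. Hence $\bar x$ is a solution, and $\|\bar x\|\le2t_j+\frac12\le R_j$.

Suppose $\lambda_j<\infty$. Inequality (3) is clear for $t\le t_j$. For $t>t_j$, (11) and (13) give

$$\phi(t_j)-\phi(t)\le A_{j+1}(t-t_j)\le\lambda_jc_j(t,w).$$

Finally, $c_j(0,w(0))=-\eta<0$. □

We now show that the problems look alike at points nearly orthogonal to the vectors not yet discovered. For $1\le m\le M$, consider the open set

$$U_m:=\{x=(t,w)\mid|\langle v_i,w\rangle|<\delta[x]/4\ \text{ for all }i\ge m\}.$$

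**Proposition 3** *For every $j$ and every $x=(t,w)\in U_m$,*

$$c_j(x)=E\psi_m(x)-\eta\ge\Gamma(t^+)^p-\eta.$$

*Proof* Choose a minimizer $y=(t',w')$ in $E\psi_m(x)$, and put $D:=\max_{i\le m}N_i(y)^+$. If $\nu=0$, we take $y=x$, which is allowed because $\psi_m$ is then $1$-Lipschitz. If $\nu>0$, optimality of $y$ shows that $\psi_m$ has a subgradient at $y$ of norm $\|x-y\|^\nu$. All its subgradients there have norm at most $(\theta D)^\nu$. In both cases,

$$\|x-y\|\le\theta D.$$

Since $x\in U_m$, we have $N_m(x)\ge\beta t/2$ and, for $i>m$,

$$N_i(x)\le N_m(x)-\delta[x]/4,\qquad N_i(x)\le\beta[x].$$

Let $i>m$. If $D\le2\beta[x]$, then $2\theta D\le\delta[x]/4$, and

$$N_i(y)\le N_m(y)+2\theta D-\delta[x]/4\le D.$$

If $D>2\beta[x]$, then $N_i(y)\le\beta[x]+\theta D\le D$. Thus $\psi_M(y)=\psi_m(y)$.

Moreover, $\beta t\le2N_m(x)\le2(1+\theta)D$ and $t'\le t+\theta D$. So $\beta\max\{t,t'\}\le3D$, and

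$$\psi_m(y)\ge\Gamma\max\{t,t',0\}^p.\tag{14}$$

The right-hand side is at least $\mu_j(t'-\xi_j)$. This is clear if $t'\le\xi_j$, and otherwise $\mu_jt'\le\Gamma(t')^p$.

We conclude that $\Psi_j(y)=\psi_m(y)$, and hence $E\Psi_j(x)\le E\psi_m(x)$. The reverse inequality holds because $\Psi_j\ge\psi_m$. The stated lower bound follows from (14). □

**Proposition 4** *Let $x=(t,w)\in U_M$. There is at most one $j$ for which $x$ satisfies, on problem $j$, the inequalities (4) for $q_j$ with $C=10^{-7}$.*

*Proof* By (9), $10^{-7}e(R_j)\le\Gamma\xi_j^p/10$. Any such $j$ therefore satisfies

$$\phi(t)-\phi(t_j)\le a_j\Gamma\xi_j^p/10,\qquad c_j(x)\le b_j\Gamma\xi_j^p/10.$$

If $t<\xi_j/2$, then (11) gives $\phi(t)-\phi(t_j)\ge A_j\xi_j/4\ge a_j\Gamma\xi_j^p/4$, a contradiction. So $t\ge\xi_j/2$.

If $j<k$, then Proposition 3, the bound $b_j\ge2$ and (5) give

$$t^p\le\frac{\xi_1^p}4+\frac{b_j\xi_j^p}{10}\le\frac{b_j\xi_j^p}4<\Big(\frac{\xi_{j+1}}2\Big)^p.$$

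Thus $j$ is the largest index with $\xi_j/2\le t$. □

We can now prove the main result. A randomized method meets a requirement *with probability $\pi$* if, on each problem of the corresponding class, its output contains a point satisfying (4) with probability at least $\pi$. Methods are assumed measurable.

**Theorem 1** *Let $\nu\in[0,1]$, and let $Q$ be any nonempty set of requirements.*

(i) *For every $T\ge1$, some deterministic $\kappa(Q)$-point method with budget $T$ meets all of $Q$ with factor $218$.*

(ii) *Let $q_1,\dots,q_k$ be a chain, and let $T$ satisfy (8). If a possibly randomized $K$-point method with budget $T$ meets each $q_j$ with factor $10^{-7}$ and probability $\pi$, then $K\ge\pi k$. This holds even if the method need only work on problems satisfying the Slater condition.*

*In particular, for all large $T$, a deterministic method that meets all of $Q$ with factor $10^{-7}$ needs at least $\kappa(Q)$ points.*

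*Proof* Item (i) is Proposition 1. For (ii), let the oracle return the subgradient of least norm. Its answer then depends only on the functions near the query point. Let $W$ bound both $K$ and the number of calls per round. Take $n>M$, and choose the orthonormal system $v_1,\dots,v_M$ uniformly at random, independently of the method's random choices.

Consider an auxiliary execution in which the calls of round $m=1,\dots,M-1$ are answered using $f$ and $E\psi_m-\eta$. (On inconsistent answers, extend the method arbitrarily within its size limits.) Regard the output as the points of round $M$. This execution does not depend on $j$.

The points of round $m$ depend only on the method's random choices and on $v_1,\dots,v_{m-1}$. Conditionally on these, each $v_i$ with $i\ge m$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. For each point $(t,w)$ of round $m$, the conditional mean of $\langle v_i,w\rangle^2$ is thus at most $\|w\|^2/(n-M)$. By Markov's inequality and a union bound, the points of every round $m$ lie in $U_m$, except on an event of probability at most

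$$\varepsilon_n:=\frac{16WM^2}{\delta^2(n-M)}.$$

Outside that event, Proposition 3 and induction on $m$ show that the actual execution on each of the $k$ problems coincides with the auxiliary one. By Proposition 4, the common output then succeeds on at most $K$ of the problems. So the expected number of successes is at most $K+k\varepsilon_n$.

By Proposition 2 and the hypothesis, this expectation is at least $\pi k$. Letting $n\to\infty$ completes the proof. □

## 4 Filter sizes for specific guarantees

**When one point is enough.** By (5), $\kappa(Q)=1$ in three familiar situations:

- All requirements have the same $R$, as when errors are measured against a known bound on the domain.
- All have the same $bR^p$, so the feasibility tolerance is fixed in advance.
- All satisfy $\lambda\le\bar\lambda\le a$ for one number $\bar\lambda$, as when a valid penalty parameter is known and enters the error bound.

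Longer chains arise when a method is given only a budget and must be accurate relative to the true $R$ and $\lambda$.

**Competing with the ideal problem.** We first ask for the error that would be attainable if $f^*$ were known.

**Corollary 1** *Let $T\ge\max\{2,\rho^2\}$ and $\rho^{p/K}>2$. Let $P_K$ be the infimum of the numbers $P$ for which some deterministic $K$-point method with budget $T$ returns a point with $h^*\le Pe(R)$ on every problem in $\mathcal P(R,\infty)$, for all $R\in[1,\rho]$. Then*

$$10^{-7}\rho^{p/K}\le P_K\le218\,\rho^{p/K}.$$

*Proof* For $B\ge2$, the set $\{(R,\infty,B,B)\mid1\le R\le\rho\}$ contains a chain of length $K+1$ exactly when $B^K<\rho^p$. Apply Theorem 1(i) with $B=\rho^{p/K}$, and Theorem 1(ii) with $B\uparrow\rho^{p/K}$. Condition (8) holds because $\rho^{2\nu}B\le\rho^{1+3\nu}$. □

For $1$-Lipschitz functions and fixed $K$, parallel calls are not needed to reach this order. Given $r\ge R$, the switching subgradient method attains $h^*=O(r/\sqrt N)$ in $N$ calls [14, Sect. 3.2]. Dividing $T\ge K$ calls among the radii $\rho^{1/K},\rho^{2/K},\dots,\rho$ gives $P=O(\sqrt K\rho^{1/K})$. The lower bound applies to this class, since the problems of Sect. 3 are $1$-Lipschitz when $\nu=0$.

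**Errors that depend on the multiplier.** In the nonsmooth case, no such dependence makes a bounded filter sufficient.

**Corollary 2** *Let $\nu=0$, $K\ge1$ and $\pi\in(0,1]$, and let $C:[1,\infty)\to[1,\infty)$ be any function. For all large $T$, no $K$-point method with budget $T$ returns, with probability at least $\pi$, a point with $h^*\le C(\lambda)R/\sqrt T$ on every problem in $\mathcal P(R,\lambda)$, for all finite $R,\lambda\ge1$.*

*Proof* Take $k>K/\pi$ and put $a_j=b_j=10^7C(\lambda_j)$. Choose $\lambda_k=1$ and, going backwards, $\lambda_i>\max_{j>i}a_j$. Then choose $R_1=1$, $R_{i+1}>b_iR_i$ and $\rho=R_k$. This is a chain, so Theorem 1(ii) applies. □

For powers of $\lambda$ we can give the exact order of the filter size.

**Theorem 2** *Let $s\ge0$, $P\ge500$ and $T\ge\max\{2,\rho^2\}$. Let $K^*$ be the least $K$ for which some deterministic $K$-point method with budget $T$ returns a point with*

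$$h^*\le P\lambda^se(R)$$

*on every problem in $\mathcal P(R,\lambda)$, for all $R\in[1,\rho]$ and $\lambda\in[1,\infty)$. Then $K^*$ has the order shown in Table 1, up to factors depending only on $\nu$ and $s$.*

**Table 1** Order of the smallest filter, where $L:=2+\log\rho/\log P$

| Smoothness | Power of the multiplier | $K^*$ |
|---|---|---|
| $\nu=0$ | $0\le s<1$ | $L$ |
| $\nu=0$ | $s=1$ | $\sqrt L$ |
| $\nu=0$ | $s>1$ | $\log L$ |
| $\nu>0$ | $s=0$ | $L$ |
| $\nu>0$ | $0<s<1+1/\nu$ | $\log L$ |
| $\nu>0$ | $s\ge1+1/\nu$ | exactly $1$ |

*Proof* For $B\ge2$, let $Q_B$ consist of all requirements $(R,\lambda,B\lambda^s,B\lambda^s)$ with $\lambda$ finite. In a chain of $Q_B$ of length $k\ge2$, we may replace $\lambda_k$ by $1$. Then $a_k\le a_1$, and $a_j=b_j<\rho^p$ for $j<k$, so (8) holds. Theorem 1 gives

$$\kappa(Q_{10^7P})\le K^*\le\kappa(Q_{P/218}).$$

Put $\Lambda:=\log_B\rho$. For both values of $B$, the number $2+\Lambda$ is within absolute factors of $L$. It remains to estimate $\kappa(Q_B)$.

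Write $\ell_i:=\log_B\lambda_i\ge0$ and $D_i:=\log_B(R_k/R_i)$. A chain of length $k$ exists exactly when these numbers can be chosen with $D_k=0$, $D_1\le\Lambda$ and, for all $i<j$,

$$p(D_i-D_j)>1+s\ell_i,\qquad\ell_i>1+s\ell_j+\nu(D_i-D_j).\tag{15}$$

In particular $D_i-D_{i+1}>\frac12$, so always $k\le1+2\Lambda$.

*Case $s=0$, or $\nu=0$ and $s<1$.* Take every $\ell_i$ equal to $2+\Lambda$ if $s=0$, and to $2/(1-s)$ otherwise. Then (15) holds with the constant gaps $D_i-D_{i+1}=2+s\ell_i$. The order is $2+\Lambda$.

*Case $\nu=0$ and $s=1$.* The second inequality in (15) gives $\ell_i\ge k-i$, and the first then gives $D_1\ge k(k-1)/2$. Conversely, $\ell_i=2(k-i)$ and $D_i-D_{i+1}=2+\ell_i$ satisfy (15) with $D_1\le2k^2$. The order is $\sqrt{2+\Lambda}$.

*The remaining cases.* Let $k\ge2$. If $\nu=0$ and $s>1$, then (15) gives $D_1>\ell_1>s^{k-2}$. If $\nu>0$ and $s>0$, the second inequality with $j=k$ gives $\ell_i>\nu D_i$, and the first then gives

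$$0\le D_{i+1}<(1-s\nu/p)D_i\qquad(i<k).$$

For $s\ge p/\nu=1+1/\nu$ this is impossible, so $\kappa(Q_B)=1$. For $s<p/\nu$, since $D_{k-1}>\frac12$, it makes $D_1$ at least exponential in $k$. So $k=O(\log(2+\Lambda))$ in both logarithmic rows of the table.

Conversely, $s\nu<p$ in those two rows. Choose $z\in(\nu,p/s)$, and then $H>1$ so large that

$$p(1-1/H)>1/H+sz,\qquad z>(1+sz)/H+\nu.$$

Put $D_i=H^{k-i}$ for $i<k$, $D_k=0$ and $\ell_i=zD_i$. For $i<j$, both $1$ and $D_j$ are at most $D_i/H$, so (15) holds. Thus a chain of length $k$ exists whenever $H^{k-1}\le\Lambda$. □

For example, with Lipschitz gradients one point suffices for the error $O(\lambda^2R^2/T^2)$. For every smaller power of $\lambda$, the filter must grow without bound as $\rho\to\infty$.

The lower bounds concern guarantees that are independent of the dimension, and the constants have not been optimized. For sequential methods, Proposition 1 and Theorem 1(ii) determine the filter size only up to logarithmic factors in the errors. Finally, the results concern the points a method must report. They do not determine the complexity of the particular acceptance rule of [8].
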